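# CAN BRANCHING PAY EXPONENTIALLY? LEARNING AUTOMATA FROM THE NOISE OF A TREE POLICY GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-structured policy gradients are usually judged by their variance at matched cost. We show that this criterion can miss an exponential gain. We study stochastic gradient ascent that forks one on-policy rollout at a random turn, applies the unbiased leave-one-out gradient to that turn's parameters only, and trains the first turn last. With a tabular softmax policy and a polynomially large scratchpad, fork width and step size, it solves finite-state tasks in polynomial time, competing with every policy whose states are covered by uniformly random play. In particular, it learns to track any finite automaton that reads independent observations, from outcome rewards alone. On a parity task of horizon $L$, a policy with two parameters per turn learns at any fixed step size in $(0,1]$, in polynomial time and $O(L\log L)$ bits, although every update below the root has mean zero. On the same task, a theorem of Raz implies that any learner with no forks and at most $L^2/25$ bits of memory needs $2^{\Omega(L)}$ rollouts. The gain comes from the part of the gradient noise that the fork does not average.

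## 1 INTRODUCTION

Group-relative methods train on independent completions of a prompt (Kool et al., 2019; Shao et al., 2024), while tree methods let completions share a prefix (Ji et al., 2026; He et al., 2026; Khomich et al., 2026). Anonymous (2027) give the exact variance of a broad family of unbiased tree estimators. They find that existing branching rules lower it very little at matched cost, and they connect this to the absence of a training gain in their experiments. The question behind that analysis remains: can a tree policy gradient learn something that independent completions cannot learn at any reasonable budget?

Unbiasedness seems to rule this out. A tree estimator and an independent-completion estimator have the same mean, and a larger group can make up a polynomial difference in variance. However, the noise of a tree has structure. Consider one prefix followed by a wide fork. Its gradient estimate splits as

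$$
\text{true gradient}\;+\;\text{prefix noise}\;+\;\text{continuation noise}.
$$

Widening the fork removes only the last term. What remains is an accurate gradient *for one particular history*, covering every observation that could come next. A step in this direction teaches the policy a consistent response to all those observations. Averaging over histories can cancel this information exactly, as the parity example in Appendix A shows.

We prove three results about an algorithm that forks at a random turn, updates only that turn, and trains the first turn last.

First, **a single fork per update suffices to learn covered finite-state tasks in polynomial time** (Theorem 3.2). The policy is a softmax table with a scratchpad, initialized at zero. The step size, scratchpad and fork width are polynomially large. There is no critic, process reward or curriculum of shorter problems, and the task's state is never revealed. For state tracking with independent observations, the coverage condition holds automatically.

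Second, **on parity, small steps also work** (Theorem 3.5). Until the first turn is trained, the expected reward is exactly $1/2$ and the parameters form a martingale. The policy nevertheless learns the hidden parity up to one global sign.

Third, **independent completions are exponentially slower on parity under a memory limit** (Theorem 3.6). The limit is quadratic in the horizon, far above what the tree learner uses. The bound holds for all advantage functions and step sizes. With noisy rewards, the hardness of learning noisy parities excludes every polynomial-time learner without forks, whatever its memory.

## 2 Setup

**Tasks** A task has $L\ge2$ turns, a finite observation set $\mathcal O$ and a finite action set $\mathcal A$. At turn $t$ the environment draws $o_t\sim P(\cdot\mid h_{t-1})$ and the agent chooses $a_t$, giving the history $h_t=(o_1,a_1,\dots,o_t,a_t)$. After the last turn, a reward $R\in[0,1]$ is drawn from a law that depends on $h_L$. We write $J$ for its expectation.

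**Scratchpad policies** At each turn the agent also writes a symbol $z_t\in[K]$, which the environment does not see. Starting from $z_0=1$, it samples from

$$
\pi_\theta(a_t=a,\ z_t=z'\mid z_{t-1}=z,\ o_t=o)\ \propto\ \exp\theta_t(z,o,a,z').
\tag{1}
$$

Each softmax has $D=|\mathcal A|K$ entries. We call the parameters $\theta_t(z,\cdot)$ the *cell* $(t,z)$, and write $V_\theta(h,z)$ for the expected reward from history $h$ with current symbol $z$.

**The fork estimator** To fork at turn $t$, sample $(h_{t-1},z_{t-1})$ from the current policy and then sample $m\ge2$ independent continuations from it. Each continuation draws its own $o_t$. Let $R_j$ be the reward of continuation $j$, and let $\psi_j$ be the score of its turn-$t$ decision with respect to $\theta_t$. Set

$$
\widehat g=\frac1m\sum_{j=1}^m\Big(R_j-\frac1{m-1}\sum_{i\ne j}R_i\Big)\psi_j .
\tag{2}
$$

Up to the weight of the fork, this is the forked turn's contribution to the locally anchored estimator of Anonymous (2027). In their convention, a fork before an observation is obtained by inserting an edge with a single available action. The estimator is unbiased: $\mathbb E\widehat g=\nabla_{\theta_t}J$ (Lemma B.1).

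**Random-fork SGD** Start from $\theta=0$ and fix a step size $\eta$.

1. Repeat $T_1$ times: draw $t$ uniformly from $\{2,\dots,L\}$, fork at turn $t$, and set $\theta_t\leftarrow\theta_t+\eta\widehat g$.
2. Repeat the same update $T_2$ times with $t=1$.

Every update uses a fresh tree. The branching rule does not depend on the data, so it is previsible.

**Fork-free learners** A learner is *fork-free* if it sees only complete rollouts started from the empty history. It may choose its actions in any way, and it outputs a policy. It *uses $M$ bits* if it retains at most $M$ bits between rollouts and its output is determined by those bits and its random coins.

## 3 Main Results

### 3.1 Learning finite-state tasks

We first give a bound for an arbitrary task. A *continuation rule* is a policy for the remaining turns that does not read the history preceding them.

**Definition 3.1** (Resemblance). Two histories of equal length are *$\xi$-close* if the expected rewards of every continuation rule from the two histories differ by at most $\xi$. Let $\rho_\xi(h)$ be the probability that uniformly random actions produce a history $\xi$-close to $h$.

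**Theorem 3.2** (Random-fork SGD). *Let $\varepsilon\in(0,1]$ and let $T$ be a positive multiple of $L-1$. Run random-fork SGD on the policy (1) with $T_1=T$, $T_2=1$ and*

$$
K\ge\frac{4T^2}{\varepsilon},\qquad m\ge\frac{64L^2D^2|\mathcal O|}{\varepsilon^2},\qquad \eta\ge\frac{4L|\mathcal O|D\ln D}{\varepsilon}.
$$

*For every task, every $\xi\ge0$ and every history-dependent policy $\pi$, the final parameters $\widehat\theta$ satisfy*

$$
\boxed{\ \mathbb E\,J(\widehat\theta)\ \ge\ J(\pi)-\varepsilon-2L\xi-\sum_{t=1}^{L-1}\mathbb E_\pi\exp\!\Big(-\frac{T\rho_\xi(h_t)}{L^2}\Big).\ }
\tag{3}
$$

The proof is in Appendix C. Each fork lands in an unused cell, and the update turns that cell into a nearly best plan for the sampled history, built from the cells that already exist. Useful plans therefore accumulate from the last turn backward, even though the forks arrive in random order.

A task has *$n$ states* if there are labels $q_t=q_t(h_t)\in[n]$, for $t<L$, with three properties:

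- the law of $o_{t+1}$ depends only on $q_t$;
- $q_{t+1}$ is a function of $(q_t,o_{t+1},a_{t+1})$;
- the mean reward is a function of $(q_{L-1},o_L,a_L)$.

These laws and functions may vary with $t$ and are unknown to the learner. Such tasks are the finite-horizon form of regular decision processes (Brafman & De Giacomo, 2019). A policy $\pi$ is *$C$-covered* if $\mathbb P_\pi(q_t=q)\le C\,\mathbb P_{\rm unif}(q_t=q)$ for all $t$ and $q$. This compares state frequencies only. The trajectories of $\pi$ may be exponentially unlikely under uniform play.

**Corollary 3.3** (Finite-state tasks). *On a task with $n$ states, take $T\ge nCL^3/\varepsilon$ in Theorem 3.2. Then $\mathbb EJ(\widehat\theta)\ge J(\pi)-2\varepsilon$ for every $C$-covered $\pi$. With the smallest permitted parameters, the sampling cost and the number of arithmetic operations are polynomial in $n,C,L,|\mathcal A|,|\mathcal O|$ and $1/\varepsilon$.*

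**Corollary 3.4** (State tracking). *Suppose that an unknown deterministic automaton with $n$ states reads independent observations whose laws do not depend on the actions. The reward is $1$ if the last action names the label of its final state, and $0$ otherwise. Then random-fork SGD with the parameters above reaches $\mathbb EJ(\widehat\theta)\ge1-2\varepsilon$ in polynomial time.*

Indeed, every policy is $1$-covered here, and some policy always succeeds. No separation between states is assumed. The corollary includes word problems in nonsolvable groups such as $S_5$.

### 3.2 Small steps

Theorem 3.2 trains a cell in one large step. On parity, the same effect accumulates over small steps.

In the *parity task*, observations are independent uniform signs, actions are signs, and a set $S\subseteq[L]$ is hidden. The reward is

$$
R=\mathbf 1\Big\{\prod_{t=1}^La_t=\prod_{t\in S}o_t\Big\}.
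\tag{4}
$$

We can think of each action as keeping or flipping a running answer. The task has two states, and every policy is $2$-covered. The *flip policy* has two parameters per turn and no scratchpad:

$$
\pi_\theta(a_t=a\mid o_t=o)\propto\exp\big(a\,\theta_t(o)\big).
$$

**Theorem 3.5** (Learning from mean-zero updates). *Let $\varepsilon,\eta\in(0,1]$, $T\ge2^{24}L^5/(\eta^2\varepsilon^4)$ and $m\ge256L^2T^2/\varepsilon^2$. Run random-fork SGD on the flip policy, with $T_1$ uniform on $\{0,\dots,T-1\}$ and $T_2=T$. For every $S$,*

$$
\mathbb EJ(\widehat\theta)\ge1-\varepsilon .
$$

*Throughout stage 1, $J=1/2$ and every update has conditional mean zero. Both statements remain true if each coordinate of $\widehat g$ is randomly rounded, without bias, to a neighbouring multiple of $1/m$.*

The proof is in Appendix D. Fix $\varepsilon$ and $\eta$, and take the smallest permitted $T$ and $m$. With rounding, each parameter is $\eta/m$ times an integer of size at most $2Tm$. The estimate $\widehat g$ depends on the tree only through eight counts of $(o_t,a_t,R)$. The learner therefore needs $O(L\log L)$ bits, including the stored prefix.

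### 3.3 Independent completions

**Theorem 3.6** (Lower bound). *Let $S$ be uniformly random.*

1. *There is a constant $c>0$ such that every fork-free learner using at most $L^2/25$ bits and $2^{cL}$ rollouts has $\mathbb EJ\le\frac12+O(2^{-cL/2})$ on the parity task.*
2. *Suppose each reward is independently flipped with probability $1/4$. A polynomial-time fork-free learner that outputs an efficiently executable policy with $\mathbb EJ\ge0.51$ yields a polynomial-time algorithm that learns parities with noise rate $1/4$, with constant success probability.*

Appendix E derives the two parts from Raz (2016) and Goldreich & Levin (1989). Corollary 3.3 applies to the noisy task and reaches $3/4-2\varepsilon$ there.

Part 1 covers RLOO and GRPO with one update per group, under SGD or Adam, whenever the parameters, optimizer state and gradient accumulators fit in the stated memory. A large group need not be stored, because these updates can be computed from running sums. With Theorem 3.5, this gives an **unconditional separation between polynomial and exponential sampling cost** among learners with at most $L^2/25$ bits.

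## 4 Design Implications

### 4.1 Variance at matched cost

**Proposition 4.1.** *On the parity task with the flip policy at $\theta=0$, a fork at turn $L$ with $m\ge2L$ children has variance at least $1/8$. Independent completions estimate the same block of the gradient with variance at most $1/\lfloor m/L\rfloor$ at no greater cost (Appendix A).*

For wide forks, the variance criterion strongly prefers independent completions at this point. It would prefer the exact gradient even more, but that gradient is zero at $\theta=0$. The term that makes the tree's variance large is the term that drives learning in Appendix D.

> **Prefix Noise Principle**: Noise revealed before a fork can carry the training signal. Lower variance at matched cost is not necessary for a training gain.

### 4.2 Where to branch

Our guarantees use uniformly random locations, with no entropy trigger or oracle. What they require is enough width for the continuations to resolve the gradient at a single history. They say nothing about forks with two to four children, the widths measured by Anonymous (2027).

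Theorem 3.2 also holds with standardized advantages. For rewards in $[0,1]$, standardizing within the fork multiplies (2) by a factor of at least one, which Lemma B.2 allows.

> **Width Principle**: On covered finite-state tasks, random placement suffices if the fork, scratchpad and step size are large enough.

### 4.3 When do trees help

If observations are a deterministic function of the history, a fork-free learner can reproduce a fork by replaying the actions of its prefix. This costs at most a factor $L$ more turns. An exponential separation from all fork-free learners therefore needs random observations inside the rollout. This supports, for a different reason, the conclusion of Anonymous (2027) that trees suit multi-turn tasks.

## 5 Related work

**Tree sampling.** Anonymous (2027), He et al. (2026) and Khomich et al. (2026) analyze the variance of tree gradients or advantages. Tree-GRPO (Ji et al., 2026) also chooses forks at random. To our knowledge, no earlier result gives an exponential training advantage for an unbiased tree gradient.

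**Resets.** Mhammedi et al. (2024) and Krishnamurthy et al. (2025) obtain statistical guarantees from resets. Rohatgi & Foster (2025) show computational benefits for oracle-based algorithms, and Azarmehr et al. (2026) study rewinding in a known Markov chain. These works design algorithms specifically for resets. Ronca & De Giacomo (2021) learn regular decision processes without resets, with bounds that depend on how distinguishable the states are.

**Backups at sampled histories.** The backward induction in Appendix C follows policy search by dynamic programming (Bagnell et al., 2003), point-based value iteration (Pineau et al., 2003) and Monte Carlo value iteration (Bai et al., 2010). The last of these adds a controller node for each sampled belief. Our contribution is to show that unbiased gradient steps at random forks carry out such a construction, without a model or belief states.

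**Automata and parities.** Angluin (1987) learns automata from queries. Goldreich & Levin (1989) and Kushilevitz & Mansour (1993) find parities using correlated inputs, which is the information a fork supplies. Wies et al. (2023) make parity learnable by supervising intermediate steps. Abbe & Sandon (2020) and Abbe et al. (2021) show that stochastic gradients can be more powerful than population gradients, using networks built to simulate other algorithms. Our policies are softmax tables initialized at zero.

## 6 Conclusion

A wide fork estimates the gradient at one history, and following that estimate can achieve what following its mean cannot. This gives a polynomial-time policy gradient method for covered finite-state tasks. On parity, it gives an exponential advantage over memory-limited learners that use independent completions.

The analysis has limits. Parameters are separate across turns, only the forked turn is updated, and the first turn is trained last. The general theorem needs large steps, and the small-step theorem covers parity only. The polynomial exponents are large, and we report no experiments. A natural next step is to measure prefix noise and continuation noise separately in language models as the fork widens.

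## A MOTIVATING EXAMPLE

Consider the parity task with the flip policy. Let $\chi_t(o)=o$ if $t\in S$, and $\chi_t(o)=1$ otherwise. Define

$$
u_t=\theta_t(1),\qquad v_t=\chi_t(-1)\,\theta_t(-1),\qquad \lambda_t=\frac{\tanh u_t+\tanh v_t}2,\qquad b_t=\prod_{j>t}\lambda_j .
$$

The signs $a_t\chi_t(o_t)$ are independent with means $\lambda_t$, and the reward is $1$ exactly when their product is $1$. Hence $J=\frac12+\frac12\prod_t\lambda_t$.

A prefix ending before turn $t$ matters only through $e=\prod_{j<t}a_j\chi_j(o_j)$. With $\sigma(u)=\operatorname{sech}^2u$, its value and gradient are

$$
V=\tfrac12+\tfrac12\,e\lambda_tb_t,\qquad \nabla_{(u_t,v_t)}V=\frac{e\,b_t}4\big(\sigma(u_t),\sigma(v_t)\big).
\tag{5}
$$

At $\theta=0$ and $t=L$, this gradient is $\frac e4(1,\chi_L(-1))$ in the original coordinates, and $e$ is a fair sign. Its mean is zero, yet either outcome reveals whether $L\in S$. Once $\lambda_L$ has moved away from zero, the same happens at turn $L-1$.

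*Proof of Proposition 4.1.* By Lemma B.1, the vector just computed is the conditional mean of $\widehat g$ given the prefix. Its variance is $1/8$, which is therefore a lower bound on the variance of $\widehat g$. The tree costs $L-1+m$ turns, enough for $k=\lfloor m/L\rfloor$ independent completions. The calculation in Lemma B.1, applied to these completions without conditioning, bounds their variance by $1/k$. □

## B THE FORK ESTIMATOR

**Lemma B.1** (Conditional mean and variance). *For either policy class, let $g$ be the gradient with respect to $\theta_t$ of the value at the sampled prefix. Conditional on that prefix,*

$$
\mathbb E\widehat g=g,\qquad \mathbb E\|\widehat g-g\|^2\le1/m .
$$

*Averaging over the prefix gives $\mathbb E\widehat g=\nabla_{\theta_t}J$.*

*Proof.* The estimator is the average over unordered pairs of the kernel $\frac12(R_i-R_j)(\psi_i-\psi_j)$. Since $\mathbb E\psi=0$, the kernel has mean $\mathbb E[R\psi]=g$.

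Both policy classes have $\mathbb E\|\psi\|^2\le1$. The second moment of the kernel is thus at most $\frac14\mathbb E\|\psi_1-\psi_2\|^2\le\frac12$. The variance of an order-two U-statistic is at most $2/m$ times that of its kernel (Hoeffding, 1948). Applying this to each coordinate gives the bound.

The last claim holds because the law of the prefix does not depend on $\theta_t$. □

**Lemma B.2** (One step performs a backup). *For the policy (1), fork at turn $t$ from $(h,z)$, and suppose the cell $(t,z)$ is zero. Let $\theta'$ be the result of an update with any step size that is at least $\eta$, possibly depending on the tree. Only this cell changes, and*

$$
\mathbb EV_{\theta'}(h,z)\ \ge\ \sum_oP(o\mid h)\max_{a,z'}V_\theta(hoa,z')-\varepsilon_0,
\qquad
\varepsilon_0=2D\sqrt{\frac{|\mathcal O|}m}+\frac{|\mathcal O|D\ln D}\eta .
$$

*Proof.* All the scores $\psi_j$ are supported on the cell $(t,z)$. For $y=(a,z')$, put $Q(o,y)=V_\theta(hoa,z')$. The update does not change $Q$. Since the cell plays uniformly,

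$$
g(o,y)=\frac{P(o\mid h)}D\Big(Q(o,y)-\frac1D\sum_{y'}Q(o,y')\Big).
\tag{6}
$$

Let $p_o$ be the new softmax for observation $o$. At step size $\eta'\ge\eta$, it maximizes $\langle p,\widehat g(o,\cdot)\rangle+H(p)/\eta'$, where the entropy $H$ lies in $[0,\ln D]$. Comparing with a point mass gives

$$
\max_yg(o,y)-\langle p_o,g(o,\cdot)\rangle\ \le\ 2\|\widehat g(o,\cdot)-g(o,\cdot)\|_\infty+\frac{\ln D}\eta .
$$

Multiply by $D$ and sum over $o$. By (6), the left side becomes $\sum_oP(o\mid h)\max_yQ(o,y)-V_{\theta'}(h,z)$. By Cauchy–Schwarz, the right side is at most $2D\sqrt{|\mathcal O|}\,\|\widehat g-g\|+|\mathcal O|D\ln D/\eta$. Lemma B.1 finishes the proof. □

## C LEARNING FINITE-STATE TASKS: PROOF

### C.1 Unused cells

Define an *ideal process* as follows. At update $k$ of stage 1, draw $t_k$ as usual, but generate the prefix with uniformly random actions and symbols. Call its endpoint $(\tilde h_k,\tilde z_k)$. Reset the cell $(t_k,\tilde z_k)$ to zero, then sample the continuations and update. Stage 2 is unchanged.

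In this process, the triples $(t_k,\tilde h_k,\tilde z_k)$ are i.i.d. Each $\tilde z_k$ is uniform and independent of $(t_k,\tilde h_k)$.

**Lemma C.1** (Coupling). *The real and ideal processes can be coupled so that they agree with probability at least $1-T^2/(2K)$.*

*Proof.* Suppose they agree before update $k$. At most $k-1$ cells have been updated, and every other cell plays uniformly. The two updates can therefore be made identical unless the ideal prefix visits, or ends in, an updated cell. Each such cell belongs to a turn $t\ge2$ and is reached with probability at most $1/K$. Sum over $k$. □

From now on we work in the ideal process and condition on the whole sequence $(t_k,\tilde h_k)_{k\le T}$. The symbols $\tilde z_k$ remain independent and uniform. Let $\theta^k$ be the parameters after update $k$.

**Lemma C.2** (Plans persist). *Consider a plan that starts at a given history, possibly follows an explicit rule for one turn, and then follows the current parameters. Suppose its starting point and rule are determined before update $k\le T$. Then update $k$ changes its expected reward by at most $1/K$ in mean absolute value.*

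*Proof.* Couple the rollouts before and after the update until they reach the cell $(t_k,\tilde z_k)$. The change in value is at most the probability of reaching that cell under $\theta^{k-1}$. The probabilities of reaching the cells $(t_k,z)$, for $z\in[K]$, sum to at most one. The symbol $\tilde z_k$ is uniform and independent of them. □

### C.2 Backward induction

*Proof of Theorem 3.2.* For the analysis only, split stage 1 into consecutive epochs of $M=T/(L-1)$ updates, labelled $L,L-1,\dots,2$.

Let $W_L(h)$ be the mean reward at a full history $h$. For $2\le t\le L$ and $h$ of length $t-1$, set

$$
W_{t-1}(h)=\max_zV_\theta(h,z),\qquad\text{with $\theta$ taken at the end of epoch }t .
$$

Put $W_0(\varnothing)=J(\widehat\theta)$, and define

$$
(\mathcal BW_t)(h)=\sum_oP(o\mid h)\max_aW_t(hoa).
$$

Fix $t\ge2$ and a history $h$ of length $t-1$. At the start of epoch $t$, choose for each $o$ a pair $(a,z')$ that maximizes $V_\theta(hoa,z')$. Let $U_j(h')$ be the expected reward, from history $h'$, of using these choices at turn $t$ and then following $\theta^j$. At the start of the epoch, $U_j(h)=(\mathcal BW_t)(h)$.

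Call an update $k$ in this epoch a *match* if $t_k=t$ and $\tilde h_k$ is $\xi$-close to $h$. Matches are determined by the variables on which we have conditioned. Suppose that $k$ is a match. Then

$$
\begin{aligned}
\mathbb EV_{\theta^k}(h,\tilde z_k)
&\ge\mathbb EV_{\theta^k}(\tilde h_k,\tilde z_k)-\xi\\
&\ge\mathbb EU_{k-1}(\tilde h_k)-\varepsilon_0-\xi\\
&\ge\mathbb EU_{k-1}(h)-\varepsilon_0-2\xi .
\end{aligned}
$$

The first and third lines apply Definition 3.1 to the two plans, each of which is a continuation rule for every fixed value of the parameters and choices. The second line is Lemma B.2, whose maximum is at least the value of our particular choices.

Apply Lemma C.2 to $U_j(h)$ for the updates of the epoch before $k$, and to $V_{\theta^j}(h,\tilde z_k)$ for those after $k$. There are fewer than $M$ of these updates. Hence

$$
\mathbb EW_{t-1}(h)\ge\mathbb E(\mathcal BW_t)(h)-\varepsilon_0-2\xi-M/K .
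$$

If there is no match, the loss is at most one. Now remove the conditioning. The probability of no match is

$$
\Big(1-\frac{\rho_\xi(h)}{L-1}\Big)^M\le e^{-T\rho_\xi(h)/L^2}.
$$

Therefore, for every $h$ of length $t-1$,

$$
\mathbb EW_{t-1}(h)\ \ge\ \mathbb E(\mathcal BW_t)(h)-\varepsilon_0-2\xi-\frac MK-e^{-T\rho_\xi(h)/L^2}.
\tag{7}
$$

The cell $(1,1)$ is still zero when stage 2 begins, so Lemma B.2 also gives

$$
\mathbb EW_0(\varnothing)\ge\mathbb E(\mathcal BW_1)(\varnothing)-\varepsilon_0 .
\tag{8}
$$

Draw a rollout of $\pi$ independently of training. For each realization of $W_t$, we have $(\mathcal BW_t)(h_{t-1})\ge\mathbb E_\pi[W_t(h_t)\mid h_{t-1}]$. Average (7) over $h=h_{t-1}$, sum over $t$, and add (8). The sum telescopes to $\mathbb E_\pi W_L(h_L)=J(\pi)$.

By Lemma C.1, returning to the real process costs at most $T^2/(2K)$. Apart from the last two terms of (3), the total loss is at most

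$$
L\varepsilon_0+\frac TK+\frac{T^2}{2K}\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon2=\varepsilon .\qquad\square
$$

*Proof of Corollary 3.3.* Histories with the same state are $0$-close. Write $\mu_t(q)=\mathbb P_{\rm unif}(q_t=q)$, so that $\rho_0(h_t)\ge\mu_t(q_t)$. Since $xe^{-rx}\le1/r$ for $r>0$,

$$
\mathbb E_\pi e^{-T\rho_0(h_t)/L^2}\le C\sum_q\mu_t(q)e^{-T\mu_t(q)/L^2}\le\frac{nCL^2}T\le\frac\varepsilon L .
$$

Substitute this into (3) with $\xi=0$. The algorithm samples at most $(T+1)(m+1)L$ turns and stores $LK|\mathcal O|D$ parameters. □

## D SMALL STEPS: PROOF

We prove Theorem 3.5 in the notation of Appendix A. By (5) and Lemma B.1, an update at turn $t$ has the form

$$
u'=u+\eta\Big(\frac{e\,b_t}4\sigma(u)+\zeta\Big),\qquad
v'=v+\eta\Big(\frac{e\,b_t}4\sigma(v)+\zeta'\Big),
\tag{9}
$$

where $u=u_t$ and $v=v_t$. Given the past, $t$ and $e$, the errors have mean zero and $\mathbb E[\zeta^2+\zeta'^2]\le2/m$. This bound includes the optional rounding. Each coordinate of the pair kernel in Lemma B.1 lies in $[-1,1]$, and rounding preserves this range. Each parameter therefore moves by at most $\eta$.

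During stage 1, the action $a_1$ is a fair sign. Hence $J=1/2$, and $e$ is a fair sign independent of the past and of $t$. All parameters are therefore martingales.

Run stage 1 for a full $T$ updates, and let $T_1$ select the iterate passed to stage 2. Fix $t\ge2$. This turn is chosen with probability $p=1/(L-1)$ at each update.

**The noise saturates the policy.** Let $\Delta=u'-u$. We have

$$
(u+\Delta)^4\le u^4+4u^3\Delta+8u^2\Delta^2+3\Delta^4 .
$$

Since $|u|\sigma(u)\le1$, $|u|\le T$ and $m\ge2T^2$, an update at turn $t$ satisfies

$$
u^2\,\mathbb E\Delta^2\le\eta^2\Big(\frac1{16}+1\Big),\qquad \Delta^4\le\eta^2 .
$$

Writing $u^k$ for the value after $k$ updates, we get $\mathbb E(u^T)^4\le16p\eta^2T$. Orthogonality of martingale increments now gives

$$
\frac{p\eta^2}{16}\sum_{k<T}\mathbb E\big[(b_t^k)^2\sigma(u^k)^2\big]\ \le\ \mathbb E(u^T)^2\ \le\ 4\eta\sqrt{pT}.
$$

At the uniformly chosen iterate $T_1$, Cauchy–Schwarz and $|b_t|\le1$ yield

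$$
\mathbb E\big[b_t^2\sigma(u_t)\big]\le\Big(\frac{64}{\eta\sqrt{pT}}\Big)^{1/2}\le\frac\varepsilon{8L}.
\tag{10}
$$

**The shared prefix keeps the two parameters together.** Put $w=u-v$. Both lines of (9) contain the same sign $e$, and $\sigma$ is $1$-Lipschitz. Hence

$$
w'=(1+\kappa e)\,w+\eta(\zeta-\zeta'),
$$

where $\kappa$ is determined by the past and $|\kappa|\le1/4$. The factor $1+\kappa e$ is positive with mean one, so $\mathbb E|w'|\le\mathbb E|w|+2\eta/\sqrt m$. Since $w$ starts at zero, every iterate satisfies

$$
\mathbb E|u_t-v_t|\le\frac{2T}{\sqrt m}\le\frac\varepsilon{8L}.
\tag{11}
$$

**The later turns are learned.** We have $|\lambda_t-\tanh u_t|\le|u_t-v_t|/2$, and therefore $1-\lambda_t^2\le\sigma(u_t)+|u_t-v_t|$. Since $b_L=1$ and $b_{t-1}=\lambda_tb_t$, equations (10) and (11) give

$$
\mathbb E[1-b_1^2]=\sum_{t=2}^L\mathbb E\big[b_t^2(1-\lambda_t^2)\big]\le\frac\varepsilon4 .
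\tag{12}
$$

By Markov's inequality, $\mathbb P(|b_1|<1/2)\le\varepsilon/3$.

**The first turn fixes the sign.** In stage 2, $e=1$ and $b_1$ is fixed. Suppose $b_1\ge1/2$. The case $b_1\le-1/2$ follows by negating $u_1$ and $v_1$.

After $k$ updates of this stage, write $u_1=F_k+N_k$. Here $F_k$ is the sum of the terms $\eta b_1\sigma(u_1)/4$, so it is nondecreasing, and $N_k$ is the sum of the terms $\eta\zeta$. We have $\mathbb E\max_{k\le T}|N_k|\le T\sqrt{2/m}$. With probability at least $1-\varepsilon/8$, this maximum is at most one for both $u_1$ and $v_1$.

Work on that event and put $B=\frac12\ln(4/\varepsilon)$. If $F_T\le B+1$, then $|u_1|\le B+2$ throughout the stage. Since $\sigma(u)\ge e^{-2|u|}$, our choice of $T$ gives

$$
F_T\ge\frac{\eta T}8e^{-2B-4}=\frac{\eta T\varepsilon}{32e^4}>B+1,
$$

a contradiction. Thus $u_1\ge B$ at the end, and likewise $v_1\ge B$. It follows that $\lambda_1\ge\tanh B\ge1-\varepsilon/2$, and

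$$
1-J=\frac{1-\lambda_1b_1}2\le\frac\varepsilon4+\frac{1-b_1^2}2 .
$$

Using (12) and adding the two failure probabilities,

$$
\mathbb E[1-J]\le\frac\varepsilon4+\frac\varepsilon8+\frac\varepsilon3+\frac\varepsilon8<\varepsilon .\qquad\square
$$

## E INDEPENDENT COMPLETIONS: PROOF

Write $\chi_S(o)=\prod_{t\in S}o_t$ and $\widehat F(S)=\mathbb E_o[F(o)\chi_S(o)]$, with $o$ uniform on $\{\pm1\}^L$. We use two published results.

**Theorem E.1** (Raz, 2016). *For every $\gamma<1/20$ there is $c>0$ such that the following holds. Let $S\subseteq[L]$ be uniform. An algorithm that reads a stream of at most $2^{cL}$ independent samples $(o,\chi_S(o))$ and retains at most $\gamma L^2$ bits between samples outputs $S$ with probability $O(2^{-cL})$. Its computation is unrestricted.*

Randomized algorithms are covered by fixing their coins.

**Theorem E.2** (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993). *Given query access to $F:\{\pm1\}^L\to\{\pm1\}$ and $\tau>0$, one can compute in time $\mathrm{poly}(L,1/\tau)$ a list of $O(\tau^{-2})$ sets that, with probability at least $2/3$, contains every $S$ with $|\widehat F(S)|\ge\tau$.*

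*Proof of Theorem 3.6.* Observations do not depend on actions, so one sample $(o,\chi_S(o))$ simulates one rollout: reveal the coordinates of $o$ in order, record the learner's actions, and compute (4). No extra memory is needed between samples.

For the output policy, let $F(o)=\mathbb E[\prod_ta_t\mid o]\in[-1,1]$. Its expected reward is $J=\frac12+\frac12\widehat F(S)$. By Parseval's identity, $\sum_{S'}\widehat F(S')^2\le1$. The simulation can therefore finish by guessing each $S'$ with probability at least $\widehat F(S')^2$. Theorem E.1 with $\gamma=1/25$ gives $\mathbb E\widehat F(S)^2=O(2^{-cL})$. Cauchy–Schwarz proves part 1.

For part 2, a noisy parity sample simulates a noisy rollout in the same way, and $J=\frac12+\frac14\widehat F(S)$. Draw and fix the coins of the output policy, so that $F$ becomes an efficiently computable function with values in $\{\pm1\}$. The hypothesis gives $\mathbb E\widehat F(S)\ge0.04$, so $\widehat F(S)\ge0.02$ with probability at least $0.02$. Apply Theorem E.2 with $\tau=0.02$ and output a random member of the list. This recovers $S$ with constant probability. □
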